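# Irrelevant Inputs Halve the Minimized Delta Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 1-NN estimator of residual variance, or Delta test, is used to select inputs by minimizing it over all subsets of the candidates. We ask what this minimum estimates when the number $p$ of irrelevant candidates grows with the sample size $M$.

For uniform inputs and Gaussian noise, the minimum converges to the residual variance $V$ as long as $p/\log M$ stays below an explicit constant $\alpha_*$. Above this constant, the search can make one sample point the nearest neighbor of almost all the others. The limit then descends a staircase whose steps lie at half-integer powers of $\log M$ and whose levels are given by quantization errors of the regression function. The staircase ends at $V/2$.

We deduce when input selection succeeds and when it fails, and show that enough pure noise inputs make the selected 1-NN predictor consistent. We also show that, under independence, the largest Azadkia–Chatterjee coefficient over all subsets jumps from 0 to 1 at $p=\alpha_*\log M$.

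*Key words:* residual variance, Delta test, input selection, nearest neighbor, hubness, quantization

## 1 Introduction

Liitiäinen, Verleysen, Corona and Lendasse [16] compare four estimators of residual variance and recommend the simplest, the 1-NN estimator, for input selection. Its bias grows with the dimension, so it can be minimized over all subsets of inputs with no penalty and no limit on their size. The supporting theory [11,12,16] concerns a fixed number of candidates, as does the finer analysis of a related estimator in [9]. In applications the candidates are many: one experiment in [16] has a hundred.

Known results suggest that this should be harmless. A fixed number of relevant inputs can be identified among exponentially many candidates [5]. Forward searches based on nearest neighbor statistics find a sufficient set of inputs with similarly many candidates [1,3,13]. However, the guarantees for these searches rest on controlling subsets of bounded size, and they do not describe the minimum over all subsets.

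The goal of this paper is to determine that minimum. Let $Q_K$ be the error of the best approximation of the regression function by a step function with $K$ pieces, as defined in Section 2. With $p$ irrelevant inputs and $M$ samples, we obtain the following limits.

| Number of irrelevant inputs | Limit of the minimum |
|---|---|
| $p\le(\alpha_*-\epsilon)\log M$ | $V$ |
| $(\alpha_*+\epsilon)\log M\le p\le(\log M)^{3/2-\epsilon}$ | $\min\{V,\ \mathrm{Var}[Y]/2\}$ |
| $(\log M)^{(K+1)/2}\ll p\le(\log M)^{(K+2)/2-\epsilon}$, $K\ge2$ | $\min\{V,\ (V+Q_K)/2\}$ |
| above every power of $\log M$, and $o(M/\log^3M)$ | $V/2$ |

Thus the unrestricted search tolerates only polylogarithmically many irrelevant inputs.

The cause is hubness: in high dimension, points near the center of the data are the nearest neighbors of many others [17]. For a fixed set of Gaussian inputs of dimension proportional to $\log M$, this preference is quantified in [4]. In our problem the search creates the hubs and also chooses their outputs. To our knowledge, this effect has not been analyzed before.

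Section 2 states the problem and Section 3 gives two uniform bounds on nearest neighbor averages. Hubs are constructed in Section 4, and Section 5 shows that the constructions are optimal. The main theorem is in Section 6. Sections 7 and 8 treat input selection and two other selection criteria.

## 2 The Minimized Estimator

### 2.1 Statement of the Problem

Write $\mathcal C_n=[-1/2,1/2]^n$ and let $\mu$ denote Lebesgue measure. The sample $(X_i,Y_i)_{i=1}^M$ consists of independent copies of $(X,Y)$, where $X=(U,Z)$ is uniform on $\mathcal C_d\times\mathcal C_p$ and

$$Y=m(U)+r.$$

The function $m$ is continuous, and $r\sim N(0,V)$ is independent of $X$, with $V>0$. The first $d$ inputs form the set $I$, and the other $p$ are called irrelevant. We keep $d\ge1$, $m$ and $V$ fixed, put $L=\log M$, and assume throughout that $p=o(M/L^3)$.

For a nonempty set $J$ of inputs, distances are Euclidean in the coordinates belonging to $J$. Let $N_J[i]$ be the index of the nearest neighbor of $X_i$ among the other sample points. Let $N_J(x)$ be the index of the sample point nearest to $x$. Ties have probability zero. The Delta test is

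$$\hat V(J)=\frac1{2M}\sum_{i=1}^M(Y_i-Y_{N_J[i]})^2,$$

and $\hat J$ denotes any minimizer. The generalization error of the corresponding 1-NN predictor is

$$R(J)=V+\int\big(m(u)-Y_{N_J(u,z)}\big)^2\,du\,dz. \tag{1}$$

### 2.2 The Regimes

A *$K$-step function* on $\mathcal C_d$ has the form $f(u)=v_{j(u)}$. Here $v_1,\dots,v_K$ are real numbers and $j(u)$ is the index of the largest of $K$ distinct affine functions $a_j^Tu+b_j$. Set

$$Q_K=\inf_f\int(m-f)^2\,du,\qquad Q_0=\infty,\qquad Q_\infty=0.$$

Then $Q_1=\mathrm{Var}[m(U)]$. Voronoi partitions are allowed, so $Q_K$ decreases to zero. For linear $m$, $Q_K$ is the optimal $K$-level quantization error of $m(U)$, because a partition of the line into intervals is of the allowed form.

For $\lambda>0$ and $s\in\mathcal C_1$, define

$$\psi_\lambda(s)=-\log\int_{\mathcal C_1}e^{-\lambda(s-y)^2}dy,\qquad \psi(\lambda)=\int_{\mathcal C_1}\psi_\lambda(s)\,ds,$$

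$$g_\lambda(s)=\Big(\psi(\lambda)-\frac\lambda{12}-\lambda s^2\Big)_+,\qquad \Lambda_\lambda(\theta)=\log\int_{\mathcal C_1}e^{\theta g_\lambda(s)}ds.$$

With the convention $1/0=\infty$, the critical constant is

$$\alpha_*=\inf_{\lambda>0}\ \sup_{\theta>1}\ \frac{\theta-1}{\Lambda_\lambda(\theta)}. \tag{2}$$

The function $\psi$ is concave, with $\psi(0)=0$, $\psi'(0)=1/6$ and $\psi(\lambda)=\frac12\log\lambda+O(1)$ at infinity. Hence the functions $g_\lambda$ are uniformly bounded, and they are nonzero for small $\lambda$. Since $\theta\int g_\lambda\le\Lambda_\lambda(\theta)\le\theta\max g_\lambda$, we have $0<\alpha_*<\infty$. A rough numerical evaluation, not used below, gives $\alpha_*\approx19.6$.

We say that the sequence $p=p(M)$ is in

- *regime 0* if $\limsup p/L<\alpha_*$;
- *regime 1* if $\liminf p/L>\alpha_*$ and $p\le L^{3/2-\epsilon}$;
- *regime $K$*, for $2\le K<\infty$, if $p/L^{(K+1)/2}\to\infty$ and $p\le L^{(K+2)/2-\epsilon}$;
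- *regime $\infty$* if $\log p/\log L\to\infty$.

The upper bounds are required for some fixed $\epsilon\in(0,1/2)$ and all large $M$.

### 2.3 Conventions

We write $B=J\setminus I$ and $k=|B|$. The sets $J$ and $B$ are called *small* if $k\le k_0=L/(1000d)$, and *large* otherwise. Once $B$ is given, $z$ and $Z_j$ denote restrictions to $B$, with coordinates $z^{(\nu)}$ and $Z_j^{(\nu)}$.

"With high probability" (whp) means with probability tending to one. The constants $c,C>0$ do not depend on $M$ or $J$, and $M$ is always taken large enough. Whp, $\max_iY_i^2\le CL$.

Besides the inequalities of Hoeffding and Chernoff, we use the following bound [15, Lemma 1]. For independent standard normal variables $\zeta_j$ and weights $a_j\ge0$,

$$P\Big(\Big|\sum_ja_j(\zeta_j^2-1)\Big|>2\|a\|_2\sqrt t+2\|a\|_\infty t\Big)\le2e^{-t}. \tag{3}$$

## 3 On Nearest Neighbor Averages

We need three standard facts in dimension $n$.

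- A ball of radius $D$ has volume at most $(5D/\sqrt n)^n$.
- A point is the nearest neighbor of at most $3^n$ others.
- The nearest neighbor distances $d_i$ of points in $\mathcal C_n$ satisfy

$$\sum_id_i^n\le(2\sqrt n)^n. \tag{4}$$

The last fact holds because the open balls of radii $d_i/2$ around the points are disjoint and lie in a ball of radius $\sqrt n$.

The first theorem shows that the leave-one-out error follows the generalization error for all subsets at once. Comparing deleted and holdout estimates is a classical idea [10]. We use it in a form that does not involve the dimension.

**Theorem 1** *For a loss $\ell$ with values in $[0,1]$, let*

$$\hat{\mathcal E}(J)=\frac1M\sum_i\ell(Y_i,Y_{N_J[i]}),\qquad \mathcal E(J)=E[\ell(Y,Y_{N_J(X)})\mid\text{sample}].$$

*Then whp $\max_J|\hat{\mathcal E}(J)-\mathcal E(J)|\le C((p+L)/M)^{1/3}$, where $\ell$ may depend on $M$. Moreover, whp*

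$$\max_J|2\hat V(J)-R(J)|\le CL\Big(\frac{p+L}M\Big)^{1/3}=o(1). \tag{5}$$

**Proof** Put $t=p+d+L$ and $n=\lceil(M/t)^{1/3}\rceil$. Color the sample points independently and uniformly with $n$ colors. Whp, every color $s$ is used $M_s\le2M/n$ times.

Fix $J$, and let $\mathcal E_s$ be the risk of the predictor from which the points of color $s$ have been removed. The neighbor of a test point is removed for only one $s$. Therefore $|\sum_s(M_s/M)\mathcal E_s-\mathcal E(J)|\le2/n$.

Condition on the colors and on the points not of color $s$. By Hoeffding's inequality, the total loss of this predictor on the points of color $s$ is within $\sqrt{M_st}$ of $M_s\mathcal E_s$, except with probability $2e^{-2t}$. These deviations add up to at most $\sqrt{nMt}$.

The holdout loss of point $i$ equals its leave-one-out loss unless $i$ and $N_J[i]$ have the same color. The undirected nearest neighbor graph is a forest. Given the sample, its edges are therefore monochromatic independently, each with probability $1/n$. Each edge accounts for at most two points. So at most $2(M/n+\sqrt{Mt})$ points are affected, except with probability $e^{-2t}$.

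The total error is $O(1/n+\sqrt{nt/M})$, and a union bound over $s$ and the $2^{p+d}$ subsets proves the first claim.

For (5), take $\ell(y,y')=\min\{1,(y-y')^2/(C_0L)\}$ with $C_0$ large. Whp the truncation leaves every $\hat V(J)$ unchanged and changes every $R(J)$ by at most $1/M$. □

Small subsets behave as in fixed dimension. Define

$$\beta(J)=\frac1{2M}\sum_i\big(m(U_i)-m(U_{N_J[i]})\big)^2\ge0.$$

**Theorem 2** *Whp, all small $J$ satisfy $|\hat V(J)-V-\beta(J)|\le M^{-0.49}$. In particular, $\hat V(I)\to V$ in probability.*

**Proof** Condition on the inputs, and define the matrix $A$ by $(Ay)_i=y_i-y_{N_J[i]}$. Then

$$\|A\|^2\le2(1+3^{|J|})=O(M^{0.002}).$$

The statistic $\hat V(J)$ is the quadratic form $\|Ay\|^2/(2M)$ evaluated at the outputs, and its conditional mean is $V+\beta(J)$.

Apply (3) with $t=L^2$ to the part that is quadratic in the noise, and the Gaussian tail bound to the linear part. The deviation is at most $C\|A\|^2L/\sqrt M$, except with probability $4e^{-L^2}$. There are at most $2^d(p+1)^{k_0}\le e^{L^2/2}$ small subsets, so the first claim follows. Finally, $\beta(I)\to0$ by (4) and the uniform continuity of $m$. □

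## 4 Creating Hubs

The factor $1/2$ in the Delta test reflects the assumption that a point and its neighbor are equally noisy. If almost all points share a few neighbors, and the search can choose them, the second contribution disappears.

### 4.1 One Hub

A sample point becomes central if we keep only the inputs on which it is close to zero. The function $g_\lambda$ measures the gain from keeping an input.

**Theorem 3** *Assume $\liminf p/L>\alpha_*$, and let $O$ be a nonempty open interval. There is $\delta>0$ such that whp some index $j$ and some set $B$ of irrelevant inputs satisfy*

$$Y_j\in O,\qquad \mu(N_B=j)\ge1-M^{-\delta}.$$

**Proof** Choose $\lambda$ and $\alpha'<\alpha<\liminf p/L$ such that $\theta-1\le\alpha'\Lambda_\lambda(\theta)$ for all $\theta\ge0$. We use only the first $p'=\lfloor\alpha L\rfloor$ irrelevant inputs.

The function $\Lambda^*(x)=\sup_{\theta\ge0}(\theta x-\Lambda_\lambda(\theta))$ is convex. It vanishes for $x\le\int g_\lambda$, where $\int g_\lambda>0$, and it satisfies $\Lambda^*(1/\alpha')\le1/\alpha'$. Hence on $(0,1/\alpha')$ it is continuous and $\Lambda^*(x)<x$. We can therefore choose $x>1/\alpha$ with $\alpha\Lambda^*(x)<1$.

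Let $G_j=\sum_{\nu\le p'}g_\lambda(Z_j^{(\nu)})$. Cramér's theorem [8, Section 2.2] gives

$$P(G_j\ge xp')=M^{-\alpha\Lambda^*(x)+o(1)}.$$

Shrink $O$ so that $0<P(Y\in O)\le1/2$. Since $Y_j$ is independent of $G_j$, whp some $j$ satisfies both $Y_j\in O$ and $G_j\ge xp'$. Take the first such $j$, and condition on this index and its observation. Every other $Z_l$ then has density at most 2.

Let $B=\{\nu\le p':g_\lambda(Z_j^{(\nu)})>0\}$. For fixed $z$, Markov's inequality bounds the probability that $N_B(z)\ne j$ by $2Me^{W(z)}$, where

$$W(z)=\sum_{\nu\in B}\Big(\lambda(z^{(\nu)}-Z_j^{(\nu)})^2-\psi_\lambda(z^{(\nu)})\Big).$$

For uniform $z$, this is a sum of at most $\alpha L$ bounded independent terms. Its mean is $-G_j\le-(1+2\gamma)L$ for some fixed $\gamma>0$. By Hoeffding's inequality, $W\le-(1+\gamma)L$ outside a set of measure $M^{-c}$. Thus the conditional expectation of $\mu(N_B\ne j)$ is at most $2M^{-\gamma}+M^{-c}$, and Markov's inequality completes the proof. □

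### 4.2 Several Hubs

If $K$ hubs almost coincide in the irrelevant inputs, the relevant inputs decide between them. With about $L$ irrelevant inputs in use, this requires agreement to within $L^{-1/2}$ on each of them. A fraction of about $L^{-(K-1)/2}$ of the candidates qualifies, which explains the powers in Section 2.2.

**Theorem 4** *Let $2\le K<\infty$ and $p/L^{(K+1)/2}\to\infty$. For every $K$-step function $f$ there are data-dependent sets $J$ such that $R(J)\to V+\int(m-f)^2$ in probability.*

**Proof** Let $f$ have parameters $a_j,b_j,v_j$. Choose $s>0$ so that the points $u_j=sa_j$ lie inside $\mathcal C_d$. Choose numbers $\tau_j$, with $\tau_1=0$, so that $\|u_j\|^2+\tau_j+2sb_j$ does not depend on $j$.

The law of $(U,Y)$ has full support. Looking only at the pairs $(U_i,Y_i)$, we can therefore choose $K$ distinct sample points, relabeled $1,\dots,K$, with $(U_j,Y_j)\to(u_j,v_j)$ in probability.

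Put $k=\lceil1024L\rceil$, and choose $\sigma=\sigma(M)$ with $k\sigma^2\to0$ and $p\sigma^{K-1}/k\to\infty$. Call an irrelevant input $\nu$ *suitable* if $Z_1^{(\nu)}\in[1/16,1/8]$ and

$$e_j^{(\nu)}=Z_j^{(\nu)}-Z_1^{(\nu)}-\frac{\tau_j}{2kZ_1^{(\nu)}}\in[-\sigma,\sigma]\qquad(2\le j\le K).$$

Inputs are suitable independently with probability $(2\sigma)^{K-1}/16$, so whp at least $k$ are suitable. Let $B$ consist of the first $k$ of them, and let $J=I\cup B$.

Given $B$, the $e_j^{(\nu)}$ are independent and uniform on $[-\sigma,\sigma]$, and they are independent of $Z_1$. Hence $\|Z_j-Z_1\|^2=O(k\sigma^2+1/k)\to0$, and

$$\|Z_j\|^2-\|Z_1\|^2=\tau_j+2\sum_{\nu\in B}Z_1^{(\nu)}e_j^{(\nu)}+o(1)\to\tau_j$$

in probability. For a uniform test point $(u,z)$, the variable $z^T(Z_j-Z_1)$ has mean zero and variance tending to zero. Consequently, for $j\le K$,

$$\|u-U_j\|^2+\|z-Z_j\|^2-\|u\|^2-\|z-Z_1\|^2\to-2s(a_j^Tu+b_j)+\text{const}$$

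in probability, with the same constant for all $j$. So the output of the nearest of these $K$ points tends to $f(u)$.

For $l>K$, the difference $\|z-Z_l\|^2-\|z-Z_1\|^2$ is, given $Z_1$, a sum of $k$ independent terms in $[-1,1]$. Each has mean at least $1/12-1/64>1/15$. The difference thus exceeds $d$ except with probability $e^{-k/512}\le M^{-2}$. It follows that $E[\mu(N_J>K)]\le1/M$. Since $\max_iY_i^2\le CL$ whp, these test points contribute $o(1)$ to (1). □

## 5 Limits on Hubs

We now show that no subset does better. For a large set $B$ and $z\in\mathcal C_k$, define the set of *contenders*

$$S(z)=\{j:\ \|z-Z_j\|^2\le\min_l\|z-Z_l\|^2+d\}.$$

The relevant inputs add at most $d$ to a squared distance, so $N_J(u,z)\in S(z)$. For fixed $z$, the index $N_J(u,z)$ maximizes over $S(z)$ a family of affine functions of $u$. Hence, for almost every $z$ and any numbers $y_j$,

$$\int\big(m(u)-y_{N_J(u,z)}\big)^2du\ge Q_{|S(z)|}. \tag{6}$$

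### 5.1 No Hubs Below the Critical Constant

Below $\alpha_*$, every sample point is farther from a typical test point than the usual nearest neighbor distance. We estimate that distance by the change of measure familiar from rate–distortion theory [7].

**Theorem 5** *In regime 0 there is $\delta>0$ such that, whp, $\mu\{z:j\in S(z)\}\le M^{-\delta}$ for all large $B$ and all $j$.*

**Proof** Let $p\le\alpha L$ with $\alpha<\alpha_*$, and put $H(\lambda)=\psi(\lambda)-\lambda\psi'(\lambda)$. This function is continuous and $H(0)=0$. By concavity, $\lambda\psi'(\lambda)\le2(\psi(\lambda)-\psi(\lambda/2))=O(1)$, so $H(\lambda)\to\infty$. Choose a compact interval $\mathcal I\subset(0,\infty)$ on which $H$ takes every value in $[1/(2\alpha),1000d]$.

By (2), every $\lambda\in\mathcal I$ admits $\theta>1$ with $\alpha\Lambda_\lambda(\theta)<\theta-1$. By continuity and compactness, there is $\gamma\in(0,1/4)$ such that every $\lambda\in\mathcal I$ admits $\theta>1$ with

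$$\alpha\Lambda_\lambda(\theta)\le\theta(1-2\gamma)-1-\gamma.$$

For each integer $k\in(k_0,p]$, choose $\lambda=\lambda_k\in\mathcal I$ with $kH(\lambda)=(1-\gamma)L$. Chernoff's bound gives

$$P\Big(\max_j\sum_{\nu=1}^pg_\lambda(Z_j^{(\nu)})>(1-2\gamma)L\Big)\le M^{-\gamma}.$$

Whp this event occurs for no $k$. Then every $B$ of size $k$ and every $j$ satisfy

$$k\psi(\lambda)-\lambda\big(k/12+\|Z_j\|^2\big)\le kH(\lambda)-\gamma L.$$

For a sufficiently small constant $\kappa>0$, it follows that

$$\int\|z-Z_j\|^2dz=k/12+\|Z_j\|^2\ge k\psi'(\lambda)+\gamma L/\lambda\ge k(\psi'(\lambda)+3\kappa).$$

By Hoeffding's inequality, outside a set of measure $e^{-2\kappa^2k}$,

$$\|z-Z_j\|^2\ge k(\psi'(\lambda)+2\kappa). \tag{7}$$

Call $z$ *typical* if

$$\sum_\nu\psi_\lambda(z^{(\nu)})\le k(\psi(\lambda)+\kappa),\qquad \Big|\sum_\nu\partial_\lambda\psi_\lambda(z^{(\nu)})-k\psi'(\lambda)\Big|\le\frac{\kappa k}2.$$

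The remaining points have measure at most $3e^{-ck}$. For typical $z$, consider the product density

$$y\mapsto\exp\Big(-\lambda\|z-y\|^2+\sum_\nu\psi_\lambda(z^{(\nu)})\Big)$$

on $\mathcal C_k$. Under it, $\|z-y\|^2$ has mean $\sum_\nu\partial_\lambda\psi_\lambda(z^{(\nu)})$ and variance at most $k$. So the shell $\{y\in\mathcal C_k:|\,\|z-y\|^2-k\psi'(\lambda)|\le\kappa k\}$ has probability at least $1/2$. Its Lebesgue measure is therefore at least

$$\tfrac12e^{-kH(\lambda)-(1+\lambda)\kappa k}\ge M^{-1+\gamma/2},$$

provided $\kappa$ is small enough.

The shell contains no sample point with probability at most $\exp(-M^{\gamma/2})$. Apply Fubini's theorem, Markov's inequality and a union bound over the $2^p$ sets $B$. Whp, for every $B$, the typical points with an empty shell have measure at most $1/M$.

If the shell of $z$ contains a sample point and (7) holds, then $j\notin S(z)$, because $\kappa k>d$. Since $k>k_0$, the exceptional sets have total measure at most $M^{-\delta}$. □

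### 5.2 A Hub Competes Only with Points Close to It

Above $\alpha_*$ hubs exist, and we must bound the number of their competitors. First we count clusters.

Fix $k>k_0$ and $n\ge1$. Consider the event that, for some $B$ of size $k$, some $Z_j$ has $n$ other sample points within distance $D$. Its probability is at most

$$\binom pkM^{n+1}\Big(\frac{5D}{\sqrt k}\Big)^{nk}\le\Big[\frac{ep}k\Big(\frac{C_1D}{\sqrt k}\Big)^n\Big]^k,\qquad C_1=5e^{2000d}. \tag{8}$$

For a given radius $D$, define

$$q_{jl}(z)=\|z-Z_l\|^2-\|z-Z_j\|^2,\qquad h_j(z)=\min\{q_{jl}(z):\|Z_l-Z_j\|>D\}.$$

The function $h_j$ is concave and piecewise affine. If $h_j(z)>0$, then $Z_j$ lies within distance $D$ of the sample point nearest to $z$. So if every ball of radius $D$ centered at a sample point contains at most $n<M$ sample points, then

$$\sum_j\mu(h_j>0)\le n. \tag{9}$$

The next theorem is deterministic. It bounds the boundary layers of Voronoi cells by integration by parts, in the spirit of Ball's bound on Gaussian surface area [2]. Here each layer must be small relative to the volume of its own cell.

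**Theorem 6** *Fix $\eta\in(0,1/32]$ and integers $n,a$. Let $Z_1,\dots,Z_M\in\mathcal C_k$, with $M>n$. Assume that every ball of radius $D=k^{1/2-\eta}$ centered at one of these points contains at most $n$ of them. Let $\mathcal H$ be a set of at most $k^a$ indices. Then, for $z$ outside a set of measure $O(k^{-\eta})$,*

$$j\in\mathcal H\cap S(z),\ \ l\in S(z)\quad\Longrightarrow\quad\|Z_j-Z_l\|\le k^{8\eta}.$$

*The implied constant depends only on $\eta,n,a,d$.*

**Proof** We may take $k$ large. Call a quantity *negligible*, and denote it by $\varepsilon_k$, if it is uniformly smaller than every power of $1/k$. All integrands below are bounded by powers of $k$, so negligible sets give negligible contributions. We use the identity

$$\int F^T\nabla f=-\int f\,\mathrm{div}F. \tag{10}$$

It holds for Lipschitz $f$ and $F$ when each $F^{(\nu)}$ vanishes on the faces $z^{(\nu)}=\pm1/2$. The *ramp* on an interval is the continuous function that equals 0 to its left, equals 1 to its right, and is linear in between. Put $T=k^{1/2-7\eta}$ and fix $j$.

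*Step 1: distant competitors.* We contract toward $Z_j$, with a cutoff near the faces:

$$F^{(\nu)}(z)=\min\{1,\ k^{3\eta}(1/2-|z^{(\nu)}|)\}\,(Z_j^{(\nu)}-z^{(\nu)}).$$

Under $\mu$, the divergence is a sum of $k$ independent centered terms bounded by $2k^{3\eta}$. The number of coordinates affected by the cutoff is binomial with mean $2k^{1-3\eta}$. Thus, outside a negligible set,

$$|\mathrm{div}F|\le k^{1/2+4\eta},\qquad \|F-(Z_j-z)\|\le2k^{1/2-3\eta/2}=o(D).$$

Let $l$ attain the minimum in $h_j(z)$, and put $\Delta=\|Z_j-Z_l\|>D$. Almost everywhere,

$$\nabla h_j=2(Z_j-Z_l),\qquad (Z_j-z)^T\nabla h_j=\Delta^2-h_j.$$

On $\{|h_j|\le T\}$, outside the negligible set, we obtain

$$F^T\nabla h_j\ge\Delta^2-T-o(D)\Delta\ge D^2/2.$$

Apply (10) to $f=\phi(h_j)$, where $\phi$ is the ramp on $[-T,T]$:

$$\frac{D^2}{4T}\,\mu(|h_j|\le T)\le k^{1/2+4\eta}\mu(h_j\ge-T)+\varepsilon_k.$$

Now $Tk^{1/2+4\eta}/D^2=k^{-\eta}$, and $\mu(h_j\ge-T)\le\mu(|h_j|\le T)+\mu(h_j>0)$. Therefore

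$$\mu(|h_j|\le T)\le8k^{-\eta}\mu(h_j>0)+\varepsilon_k. \tag{11}$$

*Step 2: competitors at intermediate distance.* Fix $l$ with $k^{8\eta}<\Delta=\|Z_j-Z_l\|\le D$. The unit vector $v=(Z_j-Z_l)/\Delta$ has coordinates bounded by $k^{-8\eta}$. Take

$$F^{(\nu)}(z)=\big(1/4-(z^{(\nu)})^2\big)v^{(\nu)}.$$

Then $\|F\|\le1/4$ and $\mathrm{div}F=-2v^Tz$. The variable $F^Tv$ has mean $1/6$, and $\sum_\nu(v^{(\nu)})^4\le k^{-16\eta}$. By Hoeffding's inequality, outside a negligible set,

$$|\mathrm{div}F|\le k^\eta,\qquad F^T\nabla q_{jl}=2\Delta F^Tv\ge\Delta/6.$$

Also $|F^T\nabla h_j|\le\sqrt k/2$. Apply (10) to $f=\phi_1(q_{jl})\phi_2(h_j)$, where $\phi_1$ and $\phi_2$ are the ramps on $[-d,d]$ and $[0,T]$:

$$\frac\Delta{12d}\,\mu(|q_{jl}|\le d,\ h_j>T)\le\Big(k^\eta+\frac{\sqrt k}{2T}\Big)\mu(h_j>0)+\varepsilon_k.$$

Since $\sqrt k/T=k^{7\eta}$, this gives

$$\mu(|q_{jl}|\le d,\ h_j>T)\le24d\,k^{-\eta}\mu(h_j>0)+\varepsilon_k. \tag{12}$$

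*Step 3: summation.* Suppose that $j,l\in S(z)$ and $\|Z_j-Z_l\|>k^{8\eta}$. Then $|q_{jl}(z)|\le d$ and $h_j(z)\ge-d$. Either $|h_j(z)|\le T$, or $h_j(z)>T>d$. In the second case $\|Z_j-Z_l\|\le D$, and $z$ belongs to the set in (12).

Sum (11) and (12) over $j\in\mathcal H$ and the at most $n$ possible indices $l$. By (9), the total is $O(k^{-\eta})$. □

### 5.3 A Lower Bound for All Large Subsets

A test point now faces one of two situations. If a hub is among its contenders, there are at most $K$ contenders. Otherwise its neighbor is rarely used, and the noise of such neighbors averages to $V$.

**Theorem 7** *In regime $K<\infty$ there is $\eta>0$ such that, whp, all large $J$ satisfy*

$$R(J)\ge V+\int\min\{Q_K,\ V+Q_{|S(z)|}\}\,dz-CL^{-\eta}.$$

**Proof** Let $\omega=L^{-K-4}$ and $\mathcal H=\{j:\mu(N_J=j)>\omega\}$, so that $|\mathcal H|\le L^{K+4}$. Define

$$\Omega=\{z:S(z)\cap\mathcal H=\emptyset\}.$$

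These objects depend only on $J$ and the inputs. Put $\pi_j=\mu\{(u,z):z\in\Omega,\ N_J(u,z)=j\}$, so that $\pi_j\le\omega$ for every $j$. Expanding the square gives

$$\begin{aligned}\int_{\mathcal C_d\times\Omega}(m(u)-Y_{N_J})^2={}&V\mu(\Omega)+\int_{\mathcal C_d\times\Omega}\big(m(u)-m(U_{N_J})\big)^2\\&+\sum_j\pi_j(r_j^2-V)+\sum_j\pi_j'r_j,\end{aligned}$$

where $\pi'_j$ depends only on the inputs and $|\pi_j'|\le C\pi_j$.

Condition on the inputs and take $t=p+d+L\le L^{K+2}$. By (3) and the Gaussian tail bound, the last two sums are $O(\sqrt{\omega t}+\omega t)=O(1/L)$, except with probability $4e^{-t}$. Hence this holds whp for all large $J$. By (6), the contribution of $\Omega$ to the integral in (1) is at least

$$\int_\Omega(V+Q_{|S(z)|})\,dz-C/L.$$

If $K=0$, then Theorem 5 gives $\mathcal H=\emptyset$, and the proof is complete.

Let $K\ge1$. Take $\eta=\epsilon/(16K)$, with $\epsilon$ as in the definition of the regime. For $k>k_0$ we have $p/k\le Ck^{K/2-\epsilon}$. Apply (8) twice, with

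$$(n,D)=(K,\ k^{8\eta})\qquad\text{and}\qquad(n,D)=(\lceil K/\eta\rceil,\ k^{1/2-\eta}).$$

In both cases the bracket in (8) is $O(k^{-\epsilon/2})$, so the sum over $k>k_0$ tends to zero. Thus whp, for every large $B$, Theorem 6 applies and every ball of radius $k^{8\eta}$ around a sample point contains at most $K$ sample points.

It follows that $|S(z)|\le K$ on the complement of $\Omega$, apart from a set of measure $O(L^{-\eta})$. By (6), this complement contributes at least $(1-\mu(\Omega))Q_K-CL^{-\eta}$. Adding the two contributions proves the theorem. □

## 6 The Limit of the Minimized Estimator

The upper and lower bounds match, which gives the main result.

**Theorem 8** *In regime $K\in\{0,1,2,\dots,\infty\}$,*

$$\min_J\hat V(J)\to\frac{V+\min\{V,Q_K\}}2\qquad\text{and}\qquad R(\hat J)\to V+\min\{V,Q_K\}$$

*in probability.*

**Proof** By (5), it suffices to prove the first limit.

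For the upper bound, Theorem 2 gives $\hat V(I)\to V$, which settles $K=0$. For $K\ge1$ we also need subsets with $R(J)$ at most $V+Q_K$ plus an arbitrarily small constant.

- For $K=1$, apply Theorem 3 to a short interval around $E[Y]$. It gives $R(B)=V+Q_1+(Y_j-E[Y])^2+o(1)$.
- For $2\le K<\infty$, apply Theorem 4 to a nearly optimal step function.
- For $K=\infty$, apply Theorem 4 with arbitrarily many steps.

In each case (5) transfers the bound to $\hat V$.

For the lower bound with $K<\infty$, small subsets have $\hat V(J)\ge V-o(1)$ by Theorem 2. Large subsets have $2\hat V(J)\ge V+\min\{V,Q_K\}-o(1)$ by Theorem 7 and (5). For $K=\infty$, use $R(J)\ge V$ and (5). □

For example, if $d=1$ and $m$ is linear, then $Q_K=\mathrm{Var}[m(U)]/K^2$. The minimum leaves $V$ as soon as $K^2$ exceeds the signal-to-noise ratio. For any $m$ with $\mathrm{Var}[m(U)]<V$, it already jumps from $V$ to $\mathrm{Var}[Y]/2$ at $p=\alpha_*\log M$.

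The second limit shows that this is not ordinary overfitting, since the selected predictor really has the error that the Delta test reports for it. In regime $\infty$ we have $R(\hat J)\to V$, whereas the 1-NN predictor on the correct inputs has limiting error $2V$ [6]. So *adding pure noise inputs and then selecting among them makes 1-NN regression consistent*. Nearest neighbor classifiers can be made consistent by condensing the sample on purpose [14]. Here the search over inputs performs the condensation.

## 7 Input Selection

Theorem 9 of [16] asserts exact selection in a linear model with a fixed number of candidates. The next theorem determines how many candidates are allowed. We prove the positive part for $d\ge4$, where the bias $M^{-2/(d+1)}$ caused by one extra input dominates fluctuations of order $M^{-1/2}$.

**Theorem 9** *Consider regime $K$.*

*(a) If $Q_K<V$, then whp $\hat J$ contains more than $(\log M)/(1000d)$ irrelevant inputs.*

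*(b) If $Q_K>V$, $d\ge4$ and $m(u)=w^Tu+b$ with all $w^{(\nu)}\ne0$, then $P(\hat J=I)\to1$.*

**Proof** In case (a), the limit of the minimum in Theorem 8 is below $V$. By Theorem 2, $\hat J$ is then large whp.

In case (b) we have $K<\infty$. By (4) and Jensen's inequality, $\beta(I)\le CM^{-2/d}$. So whp

$$\hat V(I)\le V+CM^{-2/d}+M^{-0.49}. \tag{13}$$

*Small subsets.* Let $J\ne I$ be small, and put $n=|J|$ and $\rho=4\sqrt n\,M^{-1/n}$. By (4), at least half of the points have their nearest neighbor within distance $\rho$.

Call a pair $i,l$ *close* if its distance in the inputs $J$ is at most $\rho$ and $|w^T(U_i-U_l)|\le\tau$. Given $X_l$, the probability of this event is bounded as follows.

- If $J\supsetneq I$, it is at most $C20^n\tau M^{-1+1/n}$, by the volume of a slab in a ball.
- If $J\not\supseteq I$, it is at most $C20^n\tau M^{-1}$, by integrating first over an omitted relevant input.

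Take $\tau=c\,60^{-n}M^{-1/n}$ in the first case and $\tau=c\,60^{-n}$ in the second, with $c$ small. Given $X_1,\dots,X_{i-1}$, point $i$ is then close to an earlier point with probability at most $3^{-n}/20$. By Chernoff's bound, at most $3^{-n}M/10$ points have this property, except with probability $\exp(-M^{0.9})$. This therefore holds whp for all small $J\ne I$.

Each such point meets at most $1+3^n$ directed nearest neighbor edges. So at most $M/5$ of the pairs $(i,N_J[i])$ are close. At least $M/4$ of the pairs then have $|w^T(U_i-U_{N_J[i]})|>\tau$, and $\beta(J)\ge\tau^2/8$.

In both cases $\tau^2\ge cM^{-2/(d+1)}$. In the second case this follows from $n\le d+k_0$. In the first, the function $2n\log60+2L/n$ is convex, so it suffices to check $n=d+1$ and $n=d+k_0$. Since $2/(d+1)\le0.4$, Theorem 2 and (13) give $\hat V(J)>\hat V(I)$.

*Large subsets.* Apply (8) with $D=\sqrt k/(eC_1)$ and $n=\lceil\log p\rceil+2=O(\log L)$. The bracket is at most $1/e$, so whp (9) holds with these parameters for every large $B$.

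Put $s=2d/D^2=O(1/k)$. If $j\in S(z)$, then $h_j(z)\ge-d$. Also $h_j(Z_j)>D^2$, so concavity gives $h_j((1-s)z+sZ_j)>0$. This contraction maps the cube into itself, and hence

$$\int|S(z)|\,dz\le(1-s)^{-k}\sum_j\mu(h_j>0)\le C\log L.$$

Thus $|S(z)|\le2C\log L$ on at least half of the cube.

The variable $w^TU$ has a bounded density, which implies $Q_n\ge c/n^2$ for all $n\ge1$. Since $Q_K>V$, Theorem 7 and (5) give

$$\hat V(J)\ge V+\frac c{(\log L)^2}$$

for all large $J$, whp. This exceeds the bound (13). □

There is a simple remedy for the failure in (a): restrict the search to $|J|\le k_0$. By Theorem 2, the restricted minimum tends to $V$ for all $p=o(M/L^3)$. In the linear model of (b), the argument for small subsets then gives exact selection at every noise level.

## 8 Two Other Criteria

### 8.1 The Azadkia–Chatterjee Coefficient

Let $\varrho_i$ be the rank of $Y_i$. For a continuous output, the dependence coefficient of [1] is

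$$\xi(J)=\frac6{M^2-1}\sum_i\min\{\varrho_i,\varrho_{N_J[i]}\}-\frac{2M+1}{M-1}.$$

For fixed $J$, its limit is 0 under independence and 1 under functional dependence. Maximizing over subsets takes it from one extreme to the other.

**Theorem 10** *Let $Y$ be independent of $X$, with a continuous distribution. In probability, $\max_J\xi(J)\to0$ if $\limsup p/L<\alpha_*$, and $\max_J\xi(J)\to1$ if $\liminf p/L>\alpha_*$.*

**Proof** Only ranks are involved, so we may assume the model of Section 2 with $m=0$. Let $\Phi$ be the distribution function of $Y$, and let $\ell(y,y')=\min\{\Phi(y),\Phi(y')\}$. By the Glivenko–Cantelli theorem and Theorem 1, uniformly in $J$,

$$\xi(J)=6\hat{\mathcal E}(J)-2+o(1)=6\mathcal E(J)-2+o(1)$$

in probability, where

$$\mathcal E(J)=\sum_j\mu(N_J=j)\Big(\Phi(Y_j)-\tfrac12\Phi(Y_j)^2\Big)\le\frac12.$$

Above $\alpha_*$, apply Theorem 3 to an interval on which $\Phi$ is close to 1. This makes $\mathcal E(B)$ arbitrarily close to $1/2$.

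Below $\alpha_*$, condition on the inputs. Both $\hat{\mathcal E}(J)$ and $\mathcal E(J)$ have mean $1/3$. For large $J$, the weights in $\mathcal E(J)$ are at most $M^{-\delta}$ by Theorem 5, and Hoeffding's inequality applies. For small $J$, changing one output changes $\hat{\mathcal E}(J)$ by at most $(1+3^{|J|})/M$, and the bounded differences inequality applies. In both cases a deviation of fixed size has probability at most $\exp(-M^c)$. There are only $M^{O(1)}$ subsets, so the claim follows. □

### 8.2 The Modified 1-NN Estimator

The modified estimator of [16] uses the first two neighbors:

$$\tilde V(J)=\frac1M\sum_i(Y_i-Y_{N_J[i,1]})(Y_i-Y_{N_J[i,2]}).$$

For fixed $J$, its expectation does not involve the noise variance of the neighbors. One might therefore expect it to resist hubs, but its minimum diverges.

**Theorem 11** *If $p/L\to\infty$, then $\min_J\tilde V(J)\to-\infty$ in probability.*

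**Proof** Fix $y>0$. Using only the outputs, choose two points, relabeled 1 and 2, with $Y_1\to y$ and $Y_2\to-y$. Whp there are $k=\lceil1536L\rceil$ irrelevant inputs on which both points lie in $[-1/8,1/8]$. Let $B$ consist of the first $k$ of them.

As in the proof of Theorem 4, for distinct $i,l>2$ and $j\le2$,

$$P(\|Z_i-Z_l\|\le\|Z_i-Z_j\|)\le e^{-k/512}\le M^{-3}.$$

So whp points 1 and 2 are the first two neighbors of every other point. The terms $i=1,2$ contribute $O(L/M)$. Hence $\tilde V(B)\to E[Y^2]-y^2$, and $y$ is arbitrary. □

## 9 Conclusion

Minimized over all subsets of inputs, the Delta test estimates half the error of the best available 1-NN predictor. With few irrelevant inputs this is the residual variance. From $\alpha_*\log M$ irrelevant inputs on, the available predictors include the constants. Each further half power of $\log M$ adds one more step, until the regression function itself can be approximated and the minimum becomes $V/2$.

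The results are asymptotic in $\log M$ and assume independent uniform inputs and Gaussian noise. We have not described the transition windows between the regimes, or exact selection when $Q_K=V$ or $d\le3$. The theorems also concern the global minimum. Whether the forward-backward search used in [16] finds the subsets that create hubs remains open.
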